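# A Short Convergence Proof for Covariance Estimation via Constrained $L_q$-Type Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariance matrix that splits into a low-rank part and a sparse part can be estimated by $L_q$-type regularized least squares over two positive semi-definite cones. Wang, Kong, Wang and Yang introduced a smoothing alternating updating method for this non-Lipschitz problem. Their main result is that its accumulation points are first-order stationary. We give a short, self-contained proof by reducing stationarity to two inequalities. The first does not involve the smoothing parameter. In the second, every singular term has a favorable sign and can be deleted before the limit is taken. No multiplier sequence, constraint qualification or subdifferential calculus is needed. The same approach gives the necessary optimality condition and removes a positive definiteness assumption from the lower bound on non-zero entries. An accompanying assertion about approximate stationary points is false as printed; we give a counterexample and prove a corrected version.

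**Keywords:** covariance matrix; $L_q$-type regularization; smoothing alternating updating method; variational inequality

**MSC:** 65K05; 90C26

## 1. Introduction

Estimating a large covariance matrix from few observations requires some structure. In a factor model, a few common factors and weakly correlated errors give

$$\Sigma=L+S, \tag{1}$$

where $L$ has low rank, $S$ is sparse, and both are positive semi-definite. Reference [1] estimates the two parts by principal components and thresholding, and Reference [2] uses convex penalties. Reference [3] keeps both semi-definite constraints and uses $L_q$-type penalties with $0<q<1$. It solves the resulting problem by a smoothing alternating updating (SAU) method. The inner loop treats a smoothed problem, and the outer loop drives the smoothing parameter $\mu$ to zero.

The main result of [3] is the convergence of this method. Its core is Theorem 3 there, on the outer loop, and it is completed by Theorem 5 there, on the inner loop. The difficulty is that the derivative of the smoothed penalty is unbounded near the origin as $\mu\to0$. The argument in [3] selects a normal-cone multiplier for each $\mu$, sorts the entries by their size relative to $\mu$, and estimates the scaled derivative at the small entries. It then takes a limit of the multipliers, whose existence is not verified. The inner-loop argument also needs a lower bound on the step sizes, which is not supplied.

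Several works treat related questions. References [4,5] develop scaled stationary points and lower bounds without constraints, and Reference [6] analyzes smoothing over a polyhedron. For closed convex sets, Reference [7] proves consistency of smoothing through generalized directional derivatives and tangent cones. Reference [8] (Theorem 2.2) takes limits of approximate stationary points by means of three auxiliary problems and a perturbation theorem. Reference [9] (Theorem 3.3 and Proposition 3.4) takes limits of multipliers, and uses a qualification condition on the horizon subdifferential to exclude unbounded ones.

This paper does three things.

- We prove the convergence of the SAU method without multiplier sequences. We fix a test matrix that vanishes at the off-diagonal zeros of the *limit point*. The singular terms are then non-positive, so they never have to be estimated. This step is the single inequality (10).
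- We obtain the necessary optimality condition and the lower bound of [3] in a few lines each, the latter under a weaker hypothesis.
- We show that Theorem 3(i) of [3] fails with the printed definition of an approximate stationary point. We repair the definition and prove the assertion with a better constant. The convergence statements are proved with their definitions and hypotheses unchanged.

The ingredients have precedents. Restricting test directions to the support is standard [3,7,8], and discarding a penalty term by its sign is familiar from the penalization of variational inequalities [10]. Proposition 1(i) is the surrogate-function identity used in [11]. For the inner loop we follow the usual backtracking and sufficient-decrease argument [12,13]. Our contribution is to combine these so that the multiplier analysis becomes unnecessary. None of the cited results is used in the proofs.

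Sections 2 and 3 fix the notation and the model. Section 4 treats optimality conditions, and Section 5 states the convergence theorems. Section 6 contains the counterexample, Section 7 concludes, and Section 8 gives the proofs.

## 2. Notations and Preliminaries

We write $\mathbb S_+^p$ for the cone of symmetric positive semi-definite $p\times p$ matrices. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\circ$ is the entrywise product. We put $\|X\|_q^q=\sum_i\sigma_i(X)^q$, where the $\sigma_i(X)$ are the singular values.

Let $D$ be the set of diagonal positions. For a set $J$ of positions, $X_J$ is the restriction of $X$ to $J$, and $[X_J:0]$ is its extension by zeros. For $S\in\mathbb S_+^p$, define

$$N_J(S)=\big\{Y_J:\ \langle Y_J,(Z-S)_J\rangle\le0\ \text{ for all } Z\in\mathbb S_+^p \text{ with } Z_{J^c}=S_{J^c}\big\}. \tag{2}$$

When $J$ contains all positions, this is the normal cone $N_{\mathbb S_+^p}(S)$.

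Reference [3] uses the indicator function $h_J$ of the convex set $\{X_J:[X_J:0]\in\mathbb S_+^p\}$. If $S$ vanishes outside $J$, then $\partial h_J(S_J)=N_J(S)$ by the definition of a subgradient.

## 3. The Adaptive $L_q$-Type Regularized Problem

Fix a symmetric matrix $\widetilde\Sigma$, an exponent $q\in(0,1)$, and weights $\lambda_L\ge0$ and $\lambda_{uv}=\lambda_{vu}\ge0$, with $\lambda_{uu}=0$. The problem of [3] is

$$\min_{L,S\in\mathbb S_+^p}F(L,S):=\frac12\|R(L,S)\|^2+\lambda_L\|L\|_q^q+\sum_{u\ne v}\lambda_{uv}\varphi_0(S_{uv}), \tag{3}$$

where $R(L,S)=L+S-\widetilde\Sigma$ and $\varphi_0(s)=|s|^q$. The function $F$ is continuous and non-negative. With the convention $\varphi_0'(0)=0$, put

$$\Psi_0(S)=\big(\lambda_{uv}\varphi_0'(S_{uv})\big)_{u,v},\qquad G_0(L,S)=R(L,S)+\Psi_0(S),$$

$$Q(S)=S\circ\Psi_0(S)=\big(q\lambda_{uv}|S_{uv}|^q\big)_{u,v}.$$

Throughout, $\ell>1$ is arbitrary but fixed. The proximal gradient mapping for $L$ is

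$$\mathcal P(L,S)=\operatorname*{argmin}_{X\in\mathbb S_+^p}\Big\{\frac{\lambda_L}{\ell}\|X\|_q^q+\frac12\Big\|X-L+\frac1\ell R(L,S)\Big\|^2\Big\}.$$

This set is non-empty, because the minimized function is continuous and coercive.

## 4. Necessary Optimality Conditions

**Definition 1** ([3], Definition 1). Let $L,S\in\mathbb S_+^p$ and $J=J(S):=D\cup\{(u,v):S_{uv}\ne0\}$. The pair $(L,S)$ is a *first-order stationary point of Problem (3)* if

$$L\in\mathcal P(L,S), \tag{4}$$

$$S\circ R(L,S)+Q(S)+S\circ Y=0\quad\text{for some } Y \text{ with } Y_J\in\partial h_J(S_J). \tag{5}$$

We verify these conditions through two inequalities:

$$F(L,S)\le F(X,S)+\frac{\ell-1}{2}\|X-L\|^2\quad\text{for all } X\in\mathbb S_+^p, \tag{A}$$

$$\langle G_0(L,S),Z-S\rangle\ge0\quad\text{for all } Z\in\mathbb S_+^p\text{ vanishing outside } J(S). \tag{B}$$

**Proposition 1.** *Let $L,S\in\mathbb S_+^p$.*

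*(i) $\mathcal P(L,S)$ is the set of minimizers of $F(X,S)+\frac{\ell-1}2\|X-L\|^2$ over $X\in\mathbb S_+^p$. In particular, (4) is equivalent to (A).*

*(ii) (B) implies (5).*

The next result contains Theorem 1 of [3].

**Theorem 1.** *Every global minimizer of Problem (3) satisfies (A) and (B), and so is a first-order stationary point.*

Theorem 2 of [3] bounds the non-zero entries from below when $S$ is positive definite. That assumption can be dropped.

**Theorem 2.** *Let $(L,S)$ be a first-order stationary point of Problem (3) with $F(L,S)\le C$, where $C>0$. If $u\ne v$ and $S_{uv}\ne0$, then*

$$|S_{uv}|\ge\Big(\frac{q\lambda_{uv}}{\sqrt{2C}}\Big)^{1/(1-q)}.$$

We next define approximate stationary points.

**Definition 2** (corrected form of [3], Definition 2). A pair $L,S\in\mathbb S_+^p$ is an *$\varepsilon$-approximate first-order stationary point of Problem (3)* if, for some $J$ with $D\subseteq J\subseteq J(S)$,

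$$\operatorname{dist}\big(L,\mathcal P(L,S)\big)\le\varepsilon,\qquad \operatorname{dist}\big(0,(R(L,S)+\Psi_0(S))_J+N_J(S)\big)\le\varepsilon,\qquad \|S_{J^c}\|\le\varepsilon. \tag{6}$$

The printed definition differs in two places, both in the middle condition. First, it has $Q(S)$ in place of the derivative $\Psi_0(S)$, although the calculation in [3] (Equation (33)) uses the derivative. Second, it has $\partial h_J(S_J)$ in place of $N_J(S)$. Thus it sets the small entries to zero, whereas we hold them at their current values, as is done in [8]. Section 6 shows that neither correction can be omitted.

## 5. Numerical Optimization

### 5.1. The Smoothed Problem

For $\mu>0$, the smoothing used in [3,4] is

$$\varphi_\mu(s)=\begin{cases}|s|^q,&|s|>\mu,\\[2pt] \big(\frac{s^2}{2\mu}+\frac\mu2\big)^q,&|s|\le\mu.\end{cases}$$

Define $F_\mu$, $\Psi_\mu$ and $G_\mu$ by replacing $\varphi_0$ with $\varphi_\mu$ in $F$, $\Psi_0$ and $G_0$. Then $G_\mu=\nabla_SF_\mu$, and $F_\mu-F$ depends only on $S$. The smoothed problem is

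$$\min_{L,S\in\mathbb S_+^p}F_\mu(L,S). \tag{7}$$

The outer loop needs only two evident properties of the smoothing:

$$s\,\varphi_\mu'(s)\ge0\ \text{ for all } s,\qquad \varphi_\mu'(s)=\varphi_0'(s)\ \text{ for } |s|>\mu. \tag{8}$$

**Definition 3** ([3], Definition 3). A pair $L,S\in\mathbb S_+^p$ is a *first-order stationary point of Problem (7)* if $L\in\mathcal P(L,S)$ and $-G_\mu(L,S)\in N_{\mathbb S_+^p}(S)$. Equivalently, it satisfies (A) and

$$\langle G_\mu(L,S),Z-S\rangle\ge0\quad\text{for all } Z\in\mathbb S_+^p. \tag{C}$$

The following is the central theorem. Part (ii) contains Theorem 3(ii) of [3], and part (i) is the corrected Theorem 3(i).

**Theorem 3.** *Let $\mu_k>0$ and $\mu_k\to0$, and let $(L^k,S^k)$ be a first-order stationary point of Problem (7) with $\mu=\mu_k$.*

*(i) If $\mu_k\le\varepsilon/p$, and in particular if $\mu_k\le\varepsilon/p^2$, then $(L^k,S^k)$ is an $\varepsilon$-approximate first-order stationary point in the sense of Definition 2.*

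*(ii) Every accumulation point of $\{(L^k,S^k)\}$ satisfies (A) and (B), and so is a first-order stationary point of Problem (3).*

### 5.2. Smoothing Alternating Updating Method

Both algorithms below are from [3].

**Algorithm 1** (inner loop). Fix $\mu,\alpha_0,c>0$, $\beta\in(0,1)$ and $L^0,S^0\in\mathbb S_+^p$. For $m=0,1,\dots$:

*Step 1.* Choose $L^{m+1}\in\mathcal P(L^m,S^m)$.

*Step 2.* Put $G^m=G_\mu(L^{m+1},S^m)$, and let $S^m(\alpha)$ be the projection of $S^m-\alpha G^m$ onto $\mathbb S_+^p$. Let $t_m$ be the first $\alpha$ among $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ for which

$$F_\mu(L^{m+1},S^m(\alpha))\le F_\mu(L^{m+1},S^m)-\frac c2\|S^m(\alpha)-S^m\|^2. \tag{9}$$

Set $S^{m+1}=S^m(t_m)$.

Step 1 can be computed by thresholding eigenvalues [14], but we do not need that formula. The next result is Theorem 5 of [3].

**Theorem 4.** *Algorithm 1 is well defined, and its iterates have the following properties.*

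*(i) $F_\mu(L^{m+1},S^{m+1})\le F_\mu(L^m,S^m)-\frac c2\|S^{m+1}-S^m\|^2-\frac{\ell-1}2\|L^{m+1}-L^m\|^2$.*

*(ii) They form a bounded sequence.*

*(iii) $L^{m+1}-L^m\to0$ and $S^{m+1}-S^m\to0$.*

*(iv) Each of their accumulation points is first-order stationary for Problem (7).*

**Algorithm 2** (SAU). Fix $\mu_0>0$ and $\tau\in(0,1)$. For $k=0,1,\dots$, take as the $k$th outer iterate an accumulation point of Algorithm 1 with $\mu=\mu_k$. Then choose $0<\mu_{k+1}\le\tau\mu_k$.

Theorems 4 and 3(ii) together give the convergence of the method.

**Corollary 1.** *Algorithm 2 is well defined, and every accumulation point of its outer iterates is a first-order stationary point of Problem (3).*

## 6. A Counterexample

This section only justifies the changes in Definition 2; the proofs do not depend on it.

Let $p=3$, let $\mu>0$ be small, and put $\varepsilon=9\mu$, so that $\mu=\varepsilon/p^2$. Take

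$$L=0,\qquad S=\begin{pmatrix}1&a&s\\a&1&a\\s&a&1\end{pmatrix},\qquad s=\frac\mu2,\qquad a=\sqrt{\frac{1+s}2}.$$

The leading $2\times2$ block is positive definite and $\det S=(1-s)(1+s-2a^2)=0$, so $S\in\mathbb S_+^3$. Replacing the two entries $s$ by zero gives a matrix of determinant $-s<0$.

Set $\lambda_L=2$, $\lambda_{uv}=(5\mu/8)^{1-q}/q$ for $u\ne v$, and $\widetilde\Sigma=S+\Psi_\mu(S)$. Then $R=R(0,S)=-\Psi_\mu(S)$ has zero diagonal, and

$$R_{13}=-\tfrac12,\qquad R_{12}=R_{23}=-b,\qquad b=\big(5\mu/(8a)\big)^{1-q}.$$

For small $\mu$, the matrix $\widetilde\Sigma$ is a positive definite correlation matrix and $\|R\|\le1$. Condition (C) holds because $G_\mu(0,S)=0$. Condition (A) holds because, with $t=\|X\|$,

$$\langle R,X\rangle+\tfrac\ell2t^2+2\|X\|_q^q\ge-t+\tfrac12t^2+2t^q\ge0,$$

as one sees by considering $t\le2$ and $t\ge2$. So $(0,S)$ is stationary for Problem (7).

Let $W$ be $Q(S)$ or $\Psi_0(S)$. Suppose that $J\supseteq D$, $\|S_{J^c}\|\le\varepsilon$ and $\|(R+W)_J+Y_J\|\le\varepsilon$, where $Y_J$ lies in $N_J(S)$ or in $\partial h_J(S_J)$. Since $R+W$ has zero diagonal, $|Y_{uu}|\le\varepsilon$ for all $u$.

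If $u\ne v$ and $(u,v),(v,u)\in J$, the feasible directions $(e_u\pm e_v)(e_u\pm e_v)^T$ give $|Y_{uv}+Y_{vu}|\le-Y_{uu}-Y_{vv}\le2\varepsilon$. Averaging the residuals at $(u,v)$ and $(v,u)$ then gives

$$|R_{uv}+W_{uv}|\le2\varepsilon=18\mu.$$

For small $\mu$, this is impossible in both of the following cases.

- **$W=Q(S)$.** Since $a>\varepsilon$, the set $J$ contains $(1,2)$ and $(2,1)$. But $|R_{12}+W_{12}|=(1-a)b$ has exact order $\mu^{1-q}$.
- **$W=\Psi_0(S)$ and $Y_J\in\partial h_J(S_J)$.** The set $J$ contains all positions of $a$. A subgradient exists only if $[S_J:0]\in\mathbb S_+^3$, so $J$ also contains $(1,3)$ and $(3,1)$. But $R_{13}+W_{13}=(5/4)^{1-q}-\frac12>\frac12$.

Hence Theorem 3(i) of [3] fails as printed, and it still fails if only one of the two corrections is made.

## 7. Discussion and Conclusions

We proved the convergence of the SAU method by passing to the limit in inequalities with a fixed test matrix. The proof of Theorem 3(ii) uses no geometry of the semi-definite cone and no formula for the smoothing. It applies unchanged to any closed convex constraint sets and any differentiable smoothing that satisfies (8). As in [3], the conclusions concern accumulation points. We do not assert convergence of the whole sequence or global optimality of its limits.

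## 8. Proof

**Proof of Proposition 1.** (i) Expand the squares. Both $F(X,S)+\frac{\ell-1}2\|X-L\|^2$ and $\ell$ times the function defining $\mathcal P(L,S)$ equal

$$\langle R(L,S),X-L\rangle+\frac\ell2\|X-L\|^2+\lambda_L\|X\|_q^q$$

up to terms independent of $X$.

(ii) Take $Y=-G_0(L,S)$ and $J=J(S)$. Condition (B) says that $Y_J\in N_J(S)=\partial h_J(S_J)$. The equation in (5) holds because $Q(S)=S\circ\Psi_0(S)$. $\square$

**Proof of Theorem 1.** A global minimizer $(L,S)$ clearly satisfies (A). Let $Z$ be as in (B). The matrix $S+t(Z-S)$ is feasible for $t\in[0,1]$, and it vanishes at every off-diagonal zero of $S$. Hence $t\mapsto F(L,S+t(Z-S))$ has right derivative $\langle G_0(L,S),Z-S\rangle$ at $0$. By minimality, this derivative is non-negative. $\square$

**Proof of Theorem 2.** Since $S\in\mathbb S_+^p$ and $S_{uv}\ne0$, all four entries of $S$ indexed by $\{u,v\}^2$ are non-zero. At these positions, (5) gives $Y=-G_0(L,S)$. Put $w=e_u-\operatorname{sign}(S_{uv})e_v$ and take $Z=S+ww^T$ in (2). We obtain $\langle G_0(L,S),ww^T\rangle\ge0$, and therefore

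$$2q\lambda_{uv}|S_{uv}|^{q-1}\le w^TR(L,S)w\le2\|R(L,S)\|\le2\sqrt{2C}.\qquad\square$$

**Proof of Theorem 3.** (i) Let $J=D\cup\{(u,v):|S^k_{uv}|>\mu_k\}$. By (8), $G_{\mu_k}(L^k,S^k)$ and $G_0(L^k,S^k)$ agree on $J$. So (C), restricted to those $Z$ that agree with $S^k$ outside $J$, gives $-G_0(L^k,S^k)_J\in N_J(S^k)$. Also $L^k\in\mathcal P(L^k,S^k)$. Both distances in (6) are therefore zero, and $\|S^k_{J^c}\|\le p\mu_k\le\varepsilon$.

(ii) Let $(L^k,S^k)\to(L,S)$ along a subsequence; then $L,S\in\mathbb S_+^p$. Inequality (A) passes to the limit because $F$ is continuous.

For (B), fix $Z\in\mathbb S_+^p$ vanishing outside $J=J(S)$, and insert it into (C) at $(L^k,S^k)$. At a position outside $J$, the penalty contributes $-\lambda_{uv}S^k_{uv}\varphi_{\mu_k}'(S^k_{uv})$, which is non-positive by (8). Deleting these terms gives

$$0\le\langle R(L^k,S^k),Z-S^k\rangle+\sum_{(u,v)\in J\setminus D}\lambda_{uv}\,\varphi_{\mu_k}'(S^k_{uv})\,(Z_{uv}-S^k_{uv}). \tag{10}$$

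For $(u,v)\in J\setminus D$, we have $S^k_{uv}\to S_{uv}\ne0$. Eventually $|S^k_{uv}|>\mu_k$, so $\varphi_{\mu_k}'(S^k_{uv})=\varphi_0'(S^k_{uv})\to\varphi_0'(S_{uv})$. The limit of (10) is thus (B), and Proposition 1 applies. $\square$

**Proof of Theorem 4.** The function $\varphi_\mu'$ is continuous and has a bounded derivative away from $\pm\mu$. Hence $G_\mu(L,\cdot)$ is Lipschitz, with a constant $M$ independent of $L$.

Let $d=S^m(\alpha)-S^m$. Comparing the projection with the feasible point $S^m$ gives $\|d+\alpha G^m\|\le\|\alpha G^m\|$, that is, $\langle G^m,d\rangle\le-\|d\|^2/(2\alpha)$. Integrating the gradient along $d$, we get

$$F_\mu(L^{m+1},S^m+d)-F_\mu(L^{m+1},S^m)\le\langle G^m,d\rangle+\frac M2\|d\|^2\le-\frac12\Big(\frac1\alpha-M\Big)\|d\|^2.$$

So (9) holds whenever $\alpha\le1/(M+c)$. The line search therefore terminates, with $t_m\ge\min\{\alpha_0,\beta/(M+c)\}>0$.

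By Proposition 1(i) and the characterization of a projection onto a convex set, all $X,Z\in\mathbb S_+^p$ satisfy

$$F(L^{m+1},S^m)+\frac{\ell-1}2\|L^{m+1}-L^m\|^2\le F(X,S^m)+\frac{\ell-1}2\|X-L^m\|^2, \tag{11}$$

$$\big\langle G^m+(S^{m+1}-S^m)/t_m,\ Z-S^{m+1}\big\rangle\ge0. \tag{12}$$

(i) Since $F_\mu-F$ depends only on $S$, (11) also holds with $F_\mu$ in place of $F$. Take $X=L^m$ and add (9) with $\alpha=t_m$.

(ii) By (i), $\|L^m+S^m-\widetilde\Sigma\|^2\le2F_\mu(L^0,S^0)$. Moreover, $\|L^m\|^2+\|S^m\|^2\le\|L^m+S^m\|^2$, because $\langle L^m,S^m\rangle\ge0$.

(iii) Sum (i) over $m$ and use $F_\mu\ge0$.

(iv) Let $(L^m,S^m)\to(L,S)$ along a subsequence. By (iii), $(L^{m+1},S^{m+1})$ has the same limit. By (iii) and the lower bound on $t_m$, we have $(S^{m+1}-S^m)/t_m\to0$. Since $F$ and $G_\mu$ are continuous, the limits of (11) and (12) are (A) and (C). $\square$

## References

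1. Fan, J.; Liao, Y.; Mincheva, M. Large covariance estimation by thresholding principal orthogonal complements. *J. R. Stat. Soc. Ser. B* **2013**, *75*, 603–680.
2. Luo, X. High dimensional low rank and sparse covariance matrix estimation via convex minimization. arXiv:1111.1133, 2011.
3. Wang, X.; Kong, L.; Wang, L.; Yang, Z. High-dimensional covariance estimation via constrained $L_q$-type regularization. *Mathematics* **2023**, *11*, 1022.
4. Chen, X.; Xu, F.; Ye, Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **2010**, *32*, 2832–2852.
5. Lu, Z. Iterative reweighted minimization methods for $\ell_p$ regularized unconstrained nonlinear programming. *Math. Program.* **2014**, *147*, 277–307.
6. Liu, Y.-F.; Ma, S.; Dai, Y.-H.; Zhang, S. A smoothing SQP framework for a class of composite $L_q$ minimization over polyhedron. arXiv:1407.7205, 2014.
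7. Bian, W.; Chen, X. Optimality and complexity for constrained optimization problems with nonconvex regularization. *Math. Oper. Res.* **2017**, *42*, 1063–1084.
8. Chen, X.; Toint, Ph.L. High-order evaluation complexity for convexly-constrained optimization with non-Lipschitzian group sparsity terms. arXiv:1902.10767, 2019.
9. Wang, H.; Gao, Y.; Wang, J.; Liu, H. Constrained optimization involving nonconvex $\ell_p$ norms: Optimality conditions, algorithm and convergence. arXiv:2110.14127, 2021.
10. Lions, J.-L. *Quelques Méthodes de Résolution des Problèmes aux Limites Non Linéaires*; Dunod: Paris, France, 1969.
11. Daubechies, I.; Defrise, M.; De Mol, C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Commun. Pure Appl. Math.* **2004**, *57*, 1413–1457.
12. Bertsekas, D.P. On the Goldstein–Levitin–Polyak gradient projection method. *IEEE Trans. Autom. Control* **1976**, *21*, 174–184.
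13. Bolte, J.; Sabach, S.; Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* **2014**, *146*, 459–494.
14. Chen, Y.; Xiu, N.; Peng, D. Global solutions of non-Lipschitz $S_2$-$S_p$ minimization over the positive semidefinite cone. *Optim. Lett.* **2014**, *8*, 2053–2064.
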